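# Shift Knockoffs: Exact FDR Control and the Sharp Boundary for Structure Discovery in Partially Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially linear model (PLM) requires a decision about which covariates act linearly and which do not. Model-X knockoffs cannot certify this decision, because their symmetry fails for a variable with a nonzero linear effect. We introduce *shift knockoffs*, which turn linearity into a conditional independence hypothesis. For any known covariate distribution, they select nonlinear variables with finite-sample control of the false discovery rate (FDR), in any dimension and whatever the unknown slopes are. In sparse additive models, we find the smallest detectable nonlinearity, including its constant, and show that shift knockoffs attain it adaptively. For correlated Gaussian designs, neither the correlation, the unknown linear effects, nor exact FDR control changes this constant.

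## Introduction

A linear effect is summarized by one number, whereas a nonlinear effect needs a whole curve. The PLM (Engle et al. 1986) uses each description where it is appropriate. When the division is unknown, its additive form is

$$y=\mu+\sum_{j=1}^p\{\beta_jx_j+g_j(x_j)\}+\varepsilon, \tag{1}$$

where $g_j(x_j)$ is orthogonal to $1$ and $x_j$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of the covariates. *Structure discovery* asks which $g_j$ are nonzero.

Penalized estimators can recover this structure consistently (Zhang, Cheng, and Liu 2011; Lian, Liang, and Ruppert 2015; Li, Wang, and Nettleton 2019). These guarantees need strong signals and do not fix an error level at a given sample size. Sharp boundaries are known for a related problem, the selection of nonzero additive components in Gaussian white noise (Butucea and Stepanova 2017).

Knockoffs provide finite-sample FDR control (Barber and Candès 2015; Candès et al. 2018). They have been developed for additive models (KKO; Dai, Lyu, and Li 2023) and for the linear part of a PLM (Su et al. 2024). The integral-based knockoffs of Wang et al. (2026), called IKO, treat both parts but take the division as given. Wang et al. (2025) proposed a knockoff scheme for automatic structure discovery, with FDR statements for linear and nonlinear variables. However, model-X exchangeability does not extend to variables with a nonzero linear effect (Proposition 2). It therefore does not by itself bound the error of calling such a variable nonlinear.

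The **key challenge** is that each null hypothesis contains an unknown slope. Composite-null knockoffs are available for coefficient thresholds in fixed-design linear models (Pournaderi and Xiang 2024). One can also maximize a randomization p-value over the slope (Berger and Boos 1994; Ding, Feller, and Miratrix 2016). This is valid but conservative, and it requires a separate optimization for each variable.

We remove the slopes algebraically. A continuous function $f$ is affine exactly when $f(a+t)-f(a'+t)$ does not depend on $t$. We therefore split the sample into blocks, center the responses in each block, and let each knockoff column be a random shift of the original within that block. Our contributions are as follows.

i) *Exact inference for nonlinearity.* Shift knockoffs (SKO) control the FDR for the null "the effect is linear or absent," with any flip-sign statistic. Validity needs no sparsity, smoothness, or moment condition.

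ii) *Sharp optimality.* For smoothness $\alpha$ and about $s$ nonlinear variables, we identify a boundary of order $(\sqrt{\log(p/s)}/n)^{2\alpha/(4\alpha+1)}$ with its constant. SKO has full power above it, and no method has nontrivial worst-case power below it. The boundary is polynomially smaller than the signal size $n^{-\alpha/(2\alpha+1)}$ required in the power theorem for IKO.

| Properties | Penalized discovery | KKO, IKO | White-noise selection | SKO |
|---|---|---|---|---|
| Learns linear versus nonlinear | ✓ | × | × | ✓ |
| Finite-sample FDR control | × | ✓ | × | ✓ |
| Dependent random design | ✓ | ✓ | × | ✓ |
| Sharp constant | × | × | ✓ | ✓ |

Table 1: Guarantees of related approaches.

Several ingredients are borrowed. Differencing is a classical device for PLM, where it removes the *nonlinear* part (Yatchew 1997). Huang and Janson (2020) generate knockoffs conditionally on a statistic, for the purpose of removing parameters of the covariate law. Our weights and least favorable prior come from minimax testing (Ermakov 1990; Ingster and Suslina 2003; Ingster and Sapatinas 2009). Our conditional centering is in the spirit of distillation (Liu et al. 2022).

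## Preliminaries

We observe $n$ i.i.d. rows, collected in $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf y\in\mathbb R^n$. The covariate law is known. Except in Lemma 1 and Theorem 1, we take it to have a density that is positive exactly on a product of open intervals.

Call $x_j$ *at most linear* if

$$y-\beta x_j\ \perp\!\!\!\perp\ x_j\mid x_{-j}\quad\text{for some }\beta\in\mathbb R. \tag{2}$$

Let $\mathcal N$ be the set of indices for which (2) fails. This definition does not assume (1): the other variables may interact and may affect the noise distribution. Under (1), the nonlinear, linear, and null sets are

$$\mathcal N=\{j:g_j\ne0\},\quad \mathcal L=\{j:g_j=0,\ \beta_j\neq0\},\quad \mathcal O=\{j:g_j=0,\ \beta_j=0\}.$$

For a selected set $\hat{\mathcal N}$ and a target level $\tau\in(0,1)$, put

$$\mathrm{FDR}=\mathbf E\frac{|\hat{\mathcal N}\setminus\mathcal N|}{|\hat{\mathcal N}|\vee1},\qquad \mathrm{Power}=\mathbf E\frac{|\hat{\mathcal N}\cap\mathcal N|}{|\mathcal N|\vee1}.$$

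Selecting a linear variable thus counts as an error.

### Orthonormal series estimation

Let $(\phi_{jk})_{k\ge1}$ be orthonormal under the law of $x_j$ and orthogonal to $1$ and $x_j$. Write $g_j=\sum_k\theta_{jk}\phi_{jk}$. Then $\|\theta_j\|_2$ is the $L^2$ distance of the $j$th component from the affine functions. Smoothness is expressed by

$$\sum_k a_k^2\theta_{jk}^2\le L^2,\qquad a_k\ge k^\alpha,\quad a_k/k^\alpha\to1. \tag{3}$$

For uniform $x_j$ on $[0,1]$, one can use the non-affine eigenfunctions of $d^4/dx^4$ with free ends. They are uniformly bounded, and (3) with $\alpha=2$ covers the cubic spline class $\int(g_j'')^2\le\pi^4L^2$.

For standard normal $x_j$, with distribution function $\Phi$, set $c_k(x)=\sqrt2\cos(\pi k\Phi(x))$ and $b_k=\mathbf E[x_jc_k(x_j)]$. The reflection that exchanges $c_1$ and $x$ gives the complete system $\phi_k=c_{k+1}-b_{k+1}(x-c_1)/(1-b_1)$.

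### Knockoff variable construction

Write $n=mN$ with $m\ge2$, and split the rows into $N$ blocks of size $m$. Let $H=I_m-\mathbf 1\mathbf 1^\top/m$, applied block by block to vectors of length $n$. A *shift knockoff* $\tilde{\mathbf X}$ satisfies

i) $(\mathbf X,\tilde{\mathbf X})_{\mathrm{swap}(S)}\overset d=(\mathbf X,\tilde{\mathbf X})$ for all $S\subseteq[p]$;

ii) $\tilde{\mathbf X}\perp\!\!\!\perp\mathbf y\mid\mathbf X$;

iii) $H\tilde{\mathbf X}=H\mathbf X$.

Shift knockoffs exist for every covariate law. In each block, apply the sequential construction of Candès et al. (2018) to the conditional law of the vector of block means given $H\mathbf X$, and add the resulting knockoff means to $H\mathbf X$. Two cases are explicit.

**Gaussian design.** Suppose the rows are $N(0,\Sigma)$, with unit variances and $\Sigma\succeq\nu I$ for some $\nu>0$. The block mean $\bar x$ is independent of $H\mathbf X$. Replace it by a draw from

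$$N\big((I-\nu\Sigma^{-1})\bar x,\ (2\nu I-\nu^2\Sigma^{-1})/m\big). \tag{4}$$

**Uniform design.** Suppose the rows are uniform on $[0,1]^p$. Shift each column of each block independently, uniformly over the shifts that keep it in $[0,1]^m$.

## Knockoff Inference for Structure Discovery

Any statistic $\Delta(\mathbf X,\tilde{\mathbf X},H\mathbf y)\in\mathbb R^p$ with the *flip-sign property* may be used: swapping $\mathbf x_j$ and $\tilde{\mathbf x}_j$ must negate $\Delta_j$ and preserve the other entries. The following choice is optimal. For it, knockoffs are generated independently across blocks by a common rule, and bold symbols refer to a generic block.

Fix $\gamma\in(0,1/8)$. Reserve $N_0=\lceil N/\log n\rceil$ pilot blocks, leaving $M=N-N_0$ main blocks. On the pilot blocks, minimize the sum of $\|H\mathbf y-\mathbf f\|^2$ over

$$\mathbf f=H\sum_{j=1}^p\Big[\beta'_j\mathbf x_j+\sum_{k\le n}\{c_{jk}\phi_{jk}(\mathbf x_j)+\tilde c_{jk}\phi_{jk}(\tilde{\mathbf x}_j)\}\Big],\qquad\|(\beta',c,\tilde c)\|_1\le n^\gamma. \tag{5}$$

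Functions act entrywise. Let $\hat{\mathbf f}$ be the fit whose coefficient vector has the smallest Euclidean norm among the minimizers.

### Integral-based knockoff statistics

Let $\mathbf E_j$ denote conditional expectation given $V_j=(H\mathbf x_j,\mathbf X_{-j},\tilde{\mathbf X}_{-j})$, with the pilot coefficients held fixed. On functions of the covariates and knockoffs, it depends only on their known law. Define the $m\times2n$ feature matrix and its Gram matrix by

$$\Xi_j=(I-\mathbf E_j)H\big[(\phi_{jk}(\mathbf x_j))_{k\le n},\ (\phi_{jk}(\tilde{\mathbf x}_j))_{k\le n}\big],\qquad G_j=\frac{\mathbf E\,\Xi_j^\top\Xi_j}{m-1}.$$

For each main block $b$, compute the two $n$-vectors

$$(\zeta_j^b,\tilde\zeta_j^b)=\frac{G_j^{-1}\Xi_j^\top(H\mathbf y-\mathbf E_j\hat{\mathbf f})}{m-1}, \tag{6}$$

using a pseudoinverse if necessary. For weights $w$, put

$$T_j(w)=\frac1{\|w\|_2M(M-1)}\sum_{b\ne b'}\sum_kw_k\zeta^b_{jk}\zeta^{b'}_{jk}, \tag{7}$$

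and define $\tilde T_j(w)$ from $\tilde\zeta_j$ in the same way. The quantity $\|w\|_2T_j(w)$ estimates $\sum_kw_k\theta_{jk}^2$, the integral of the square of a smoothed version of $g_j$.

Let $\mathcal W$ consist of the weights $w_k=(1-(k/K)^{2\alpha'})_+$, where $\log K/\log n\in[5\gamma,1]$ and $\alpha'\in[1/2,1/\gamma]$ are multiples of $1/\lceil\log^2n\rceil$. Thus $|\mathcal W|=O(\log^4n)$. Set

$$\Pi_j=\max_{w\in\mathcal W}T_j(w)_+,\quad\tilde\Pi_j=\max_{w\in\mathcal W}\tilde T_j(w)_+,\quad\Delta_j=(\Pi_j\vee\tilde\Pi_j)\,\mathrm{sign}(\Pi_j-\tilde\Pi_j). \tag{8}$$

### Select data-dependent thresholds

We use the knockoff+ rule, with $\min\emptyset=\infty$:

$$\mathcal T=\min\Big\{t\in\{|\Delta_j|\}_j\setminus\{0\}:\frac{1+|\{j:\Delta_j\le-t\}|}{|\{j:\Delta_j\ge t\}|\vee1}\le\tau\Big\},\qquad\hat{\mathcal N}=\{j:\Delta_j\ge\mathcal T\}. \tag{9}$$

**Algorithm 1: Shift Knockoff Inference**

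**Input:** data, level $\tau$, block size $m$, exponent $\gamma$.

1. Generate shift knockoffs and center the responses within blocks.
2. Fit (5) on the pilot blocks.
3. Compute (6)–(8) on the main blocks.
4. Apply (9).

**Output:** $\hat{\mathcal N}$.

## Theoretical Analysis

We first establish validity and then optimality. All proofs appear in the supplementary material below.

### FDR analysis

**Proposition 1 (Linearity as conditional independence).** *Let $y=F(x)+\varepsilon$, with $F$ continuous and $\varepsilon$ centered and independent of $x$. Then $x_j$ is at most linear if and only if $H\mathbf y\perp\!\!\!\perp\mathbf x_j\mid(H\mathbf x_j,\mathbf X_{-j})$.*

**Lemma 1 (Sign-flip property).** *For shift knockoffs and any $S\subseteq[p]\setminus\mathcal N$,*

$$\big((\mathbf X,\tilde{\mathbf X})_{\mathrm{swap}(S)},H\mathbf y\big)\overset d=(\mathbf X,\tilde{\mathbf X},H\mathbf y).$$

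*Hence, for any flip-sign statistic, the nonzero $\Delta_j$ with $j\notin\mathcal N$ have independent fair signs, given $(|\Delta_j|)_{j\le p}$ and $(\Delta_j)_{j\in\mathcal N}$.*

**Theorem 1 (FDR control of SKO).** *For every $n$, $p$, and law of $(x,y)$, every shift knockoff, and every flip-sign statistic of $(\mathbf X,\tilde{\mathbf X},H\mathbf y)$, rule (9) satisfies $\mathrm{FDR}\le\tau$. This includes Algorithm 1.*

**Remark 1.** Gaussian designs with unknown mean and covariance are also covered when $N>2p$. Apply the conditional knockoffs of Huang and Janson (2020) to the $N$ block means, and use a statistic that does not involve the unknown parameters.

The next result explains both the construction and the choice of target.

**Proposition 2 (Two obstructions).** *Consider model (1).*

*i) Let $j\in\mathcal L$, let $B$ be a fixed matrix with $n$ columns, and let $\tilde{\mathbf X}\perp\!\!\!\perp\mathbf y\mid\mathbf X$. If swapping column $j$ preserves the law of $(\mathbf X,\tilde{\mathbf X},B\mathbf y)$, then $B\tilde{\mathbf x}_j=B\mathbf x_j$ almost surely.*

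*ii) If a selector $\hat{\mathcal L}$ satisfies $\mathbf E[|\hat{\mathcal L}\setminus\mathcal L|/(|\hat{\mathcal L}|\vee1)]\le\tau$ in every model (1), then $\mathbf P(\hat{\mathcal L}\ne\emptyset)\le\tau$ in every such model.*

**Remark 2.** By i), keeping the whole response forces the useless knockoff $\tilde{\mathbf x}_j=\mathbf x_j$, and keeping $H\mathbf y$ forces a shift knockoff. By ii), exact linearity cannot be certified without a separation assumption. Ordinary knockoffs certify that an effect is present, and SKO certifies that it is nonlinear.

### Power analysis

Fix $\alpha>1/2$ and $L,\sigma>0$. Let $\mathcal F(\rho)$ be the class of models (1) that satisfy (3) and

$$s\le|\mathcal N|\le3s,\qquad\|\beta\|_1\le n^\gamma/2,\qquad\min_{j\in\mathcal N}\|\theta_j\|_2\ge\rho.$$

Write $\Lambda=\log(p/s)$.

**Assumption 1 (Basis).** *The variables $x_j$ and $\phi_{jk}(x_j)$ have uniformly bounded sub-Gaussian norms.*

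**Assumption 2 (Growth).** *As $n\to\infty$, we have $s\to\infty$, $s=o(n^\gamma)$, $m\log p=n^{o(1)}$, and $\Lambda/\log\log n\to\infty$. Moreover, $\gamma(10\alpha+3)\le1$.*

**Assumption 3 (Nondegenerate shifts).** *Each $G_j$ is invertible, and $\max_j\{\|G_j^{-1}\|_{\rm op}+\|G_j-I\|_F\}\le n^{o(1)}$.*

Both bases given above satisfy Assumption 1. Assumption 3 holds for both designs, whatever basis is used.

**Proposition 3.** *i) For the Gaussian construction, $G_j\succeq(\nu/m)I$ and $\|G_j-I\|_F^2\le16m/\nu$. Thus Assumption 3 holds whenever $m/\nu=n^{o(1)}$.*

*ii) For the uniform construction, Assumption 3 holds for fixed $m$, and for $m\to\infty$ sufficiently slowly.*

Define the boundary

$$\rho_*(n)=\left\{\frac{2(4\alpha+1)^{1+1/(2\alpha)}}{2\alpha+1}\cdot\frac{L^{1/\alpha}\sigma^4\Lambda}{n^2}\right\}^{\alpha/(4\alpha+1)}. \tag{10}$$

**Theorem 2 (Power).** *Suppose Assumptions 1–3 hold, and fix $\delta,\tau\in(0,1)$. If $\rho\ge(1+\delta)\rho_*(n-N)$, then Algorithm 1 satisfies*

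$$\inf_{\mathcal F(\rho)}\mathrm{Power}\to1.$$

*If $m\to\infty$, the condition $\rho\ge(1+\delta)\rho_*(n)$ suffices.*

**Theorem 3 (Matching lower bound).** *Suppose Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$. If $\rho\le(1-\delta)\rho_*(n)$, then every sequence of possibly randomized selectors satisfies*

$$\limsup_{n\to\infty}\ \inf_{\mathcal F(\rho)}(\mathrm{Power}-\mathrm{FDR})\le0.$$

*This holds even if the selector knows $\alpha,L,\sigma,s$ and knows that $\mu=0$ and $\beta=0$.*

**Remark 3.** Below the boundary, a level-$\tau$ method has worst-case power at most $\tau+o(1)$. Selecting everything with probability $\tau$ does as well. Above the boundary, Algorithm 1 succeeds without knowing $\alpha,L,\sigma$, or $s$, within the range allowed by Assumption 2.

**Remark 4.** With $m=\lceil\log n\rceil$, SKO attains (10) for every Gaussian design whose smallest eigenvalue is bounded away from zero. No incoherence condition is needed, and $\Sigma$ does not enter the constant. The hardest alternatives oscillate rapidly, so even a small shift decorrelates them from their knockoffs. Meanwhile, centering discards only a fraction $1/m$ of the data.

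## Conclusion

Shift knockoffs extend finite-sample FDR control from the presence of an effect to its nonlinearity, and they attain the sharp minimax boundary for this task. The optimality result assumes a known covariate law and sparsity below a small power of $n$. The sparsity restriction comes from the simple pilot fit (5), and we do not claim that it is necessary. The results are theoretical, and performance at moderate sample sizes has not been evaluated here.

## References

Barber, R. F.; and Candès, E. J. 2015. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 43.

Berger, R. L.; and Boos, D. D. 1994. P values maximized over a confidence set for the nuisance parameter. *JASA*, 89.

Bousquet, O. 2002. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334.

Butucea, C.; and Stepanova, N. 2017. Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Stat.*, 11.

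Candès, E.; Fan, Y.; Janson, L.; and Lv, J. 2018. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B*, 80.

Dai, X.; Lyu, X.; and Li, L. 2023. Kernel knockoffs selection for nonparametric additive models. *JASA*, 118.

Ding, P.; Feller, A.; and Miratrix, L. 2016. Randomization inference for treatment effect variation. *JRSS B*, 78.

Engle, R. F.; Granger, C. W. J.; Rice, J.; and Weiss, A. 1986. Semiparametric estimates of the relation between weather and electricity sales. *JASA*, 81.

Ermakov, M. S. 1990. Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.*, 35.

Freedman, D. A. 1975. On tail probabilities for martingales. *Ann. Probab.*, 3.

Greenshtein, E.; and Ritov, Y. 2004. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10.

Huang, D.; and Janson, L. 2020. Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.*, 48.

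Ingster, Yu. I.; and Sapatinas, T. 2009. Minimax goodness-of-fit testing in multivariate nonparametric regression. *Math. Methods Statist.*, 18.

Ingster, Yu. I.; and Suslina, I. A. 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Li, X.; Wang, L.; and Nettleton, D. 2019. Sparse model identification and learning for ultra-high-dimensional additive partially linear models. *J. Multivariate Anal.*, 173.

Lian, H.; Liang, H.; and Ruppert, D. 2015. Separation of covariates into nonparametric and parametric parts in high-dimensional partially linear additive models. *Statist. Sinica*, 25.

Liu, M.; Katsevich, E.; Janson, L.; and Ramdas, A. 2022. Fast and powerful conditional randomization testing via distillation. *Biometrika*, 109.

Pournaderi, M.; and Xiang, Y. 2024. Variable selection with the knockoffs: composite null hypotheses. *J. Statist. Plann. Inference*.

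Su, H.; Sun, Q.; Yi, M.; Li, G.; and Yuan, P. 2024. Stab-GKnock: controlled variable selection for partially linear models using generalized knockoffs. *Stat. Comput.*, 34.

Wang, H.; Song, B.; Deng, H.; and Chen, H. 2025. Knockoffs inference for partially linear models with automatic structure discovery. *AAAI-25*.

Wang, H.; Song, B.; Lan, R.; and Chen, H. 2026. Integral-based knockoffs inference for partially linear models. *AAAI-26*.

Yatchew, A. 1997. An elementary estimator of the partial linear model. *Econom. Lett.*, 57.

Zhang, H. H.; Cheng, G.; and Liu, Y. 2011. Linear or nonlinear? Automatic structure discovery for partially linear models. *JASA*, 106.

## Supplementary Material

### A. Proofs for the FDR analysis

**Proof of Proposition 1.** Suppose (2) holds. Since the rows are independent, the law of $\mathbf u=\mathbf y-\beta\mathbf x_j$ given $\mathbf X$ depends only on $\mathbf X_{-j}$. The identity $H\mathbf y=\beta H\mathbf x_j+H\mathbf u$ gives the conditional independence. This direction uses only (2).

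Conversely, the conditional independence makes $HF(\mathbf X)$ almost surely a function of $(H\mathbf x_j,\mathbf X_{-j})$. By Fubini's theorem, positivity of the density, and continuity, $HF(\mathbf X)$ is unchanged by every shift of $\mathbf x_j$ within the domain. Comparing two rows gives

$$F(a+t,z)-F(a,z)=F(a'+t,z')-F(a',z'),$$

where the first argument is coordinate $j$. Taking $a'=a+t$ and $z'=z$ gives Jensen's equation, so $F(\cdot,z)$ is affine. The display also shows that its slope does not depend on $z$. Hence (2) holds. ∎

**Proof of Lemma 1.** Let $j\notin\mathcal N$. By the first paragraph above and property ii), the law of $H\mathbf y$ given $(\mathbf X,\tilde{\mathbf X})$ depends only on $(H\mathbf x_j,\mathbf X_{-j})$. By iii), swapping column $j$ leaves this pair unchanged. By i), it preserves the law of $(\mathbf X,\tilde{\mathbf X})$. It therefore preserves the joint law, and so does any composition of such swaps. Thus the law of $\Delta$ is invariant under all sign changes outside $\mathcal N$. ∎

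**Proof of Theorem 1.** Rule (9) has FDR at most $\tau$ whenever the null signs have the conditional law in Lemma 1 (Barber and Candès 2015, Theorem 2; Candès et al. 2018). It remains to check that (8) has the flip-sign property.

A swap exchanges the corresponding coefficients $c_j,\tilde c_j$ in (5), because the minimum-norm solution is unique. The linear terms are unchanged by iii). Hence $\hat{\mathbf f}$ is swap invariant.

Every swap preserves the law of $(\mathbf X,\tilde{\mathbf X})$ and the $\sigma$-field generated by each $V_l$, so it commutes with $\mathbf E_l$ almost surely. Swapping column $j$ therefore fixes all residuals in (6), fixes $\Xi_l$ for $l\ne j$, and exchanges the two halves of $\Xi_j$. By i), $G_j$ commutes with this exchange. The only effect is to interchange $\Pi_j$ and $\tilde\Pi_j$. ∎

**Proof of Proposition 2.** i) Let $F$ be the regression function. The vector $B\mathbf y-BF(\mathbf X)=B\boldsymbol\varepsilon$ has conditional mean zero given $(\mathbf X,\tilde{\mathbf X})$. By invariance, so does its swapped version $B\boldsymbol\varepsilon+\beta_jB(\mathbf x_j-\tilde{\mathbf x}_j)$. Since $\beta_j\neq0$, the claim follows.

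ii) Add $t\sum_j\sin x_j$ to the regression function. For all but finitely many $t$, the new model has $\mathcal L=\emptyset$, and so $\mathbf P_t(\hat{\mathcal L}\ne\emptyset)\le\tau$. As $t\to0$, $\mathbf P_t\to\mathbf P_0$ in total variation. ∎

### B. Proof of Proposition 3

**Gaussian design.** The joint covariance matrix of the block means and their knockoffs has the eigenvalues of $(2\Sigma-\nu I)/m$ and $\nu I/m$. These means are independent of $H\mathbf X$. Hence $c=\mathrm{Var}(\bar x_j\mid V_j)$ lies in $[\nu/m,1/m]$.

We have $\mathrm{Cov}(\mathbf x_j,\tilde{\mathbf x}_j)=I-(\nu/m)\mathbf 1\mathbf 1^\top$. By exchangeability, $\mathbf E_j\mathbf x_j=\mathbf E_j\tilde{\mathbf x}_j$, and this vector has covariance $I-c\mathbf 1\mathbf 1^\top$. Take a copy of $(\mathbf x_j,\tilde{\mathbf x}_j)$ that is conditionally independent of it given $V_j$. All four cross-covariances between the pair and its copy equal $I-c\mathbf 1\mathbf 1^\top$.

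Let $h_l$ be the orthonormal Hermite polynomials. For jointly Gaussian standard variables $Z,Z'$ with correlation $r$, $\mathbf E[h_l(Z)h_{l'}(Z')]=r^l1_{l=l'}$. Thus jointly Gaussian standard $m$-vectors with cross-covariance $I-t\mathbf 1\mathbf 1^\top$ satisfy

$$\mathbf E[h_l(\mathbf z)^\top Hh_{l'}(\mathbf z')]=(m-1)D_l(t)1_{l=l'},\qquad D_l(t)=(1-t)^l-(-t)^l.$$

The $\phi_{jk}$ involve only degrees $l\ge2$. So $G_j$ is a compression of the direct sum, over $l\ge2$, of the matrices

$$\begin{pmatrix}1&D_l(\nu/m)\\D_l(\nu/m)&1\end{pmatrix}-D_l(c)\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

On $[0,1/2]$, $D_l$ is nonnegative and nonincreasing. Also $D_l(t)\le1-t$ there, because $D_2(t)=1-2t$ and $D_l(t)\le(1-t)^3+t^3$ for $l\ge3$.

The two eigenvalues are $1-D_l(\nu/m)$ and $1+D_l(\nu/m)-2D_l(c)\ge1-D_l(c)$. Both are at least $\nu/m$. Each entry differs from the corresponding entry of the identity by at most $D_l(\nu/m)\le2(1-\nu/m)^l$. Summing squares gives at most $16m/\nu$. Compression preserves both bounds.

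**Uniform design.** Fix $m$. Here $\mathbf x_j$ and $\tilde{\mathbf x}_j$ are conditionally i.i.d. given $V_j$. So $G_j$ is a compression of $G\oplus G$, where $G\succeq0$ acts on the orthogonal complement of the affine functions by

$$\langle f,(I-G)f'\rangle=(m-1)^{-1}\mathbf E[f(\mathbf x_j)^\top Hf'(\tilde{\mathbf x}_j)].$$

The shift is uniform on an interval of length $\ell=\min_{i\ne i'}(x_{ij}+1-x_{i'j})$. Bound $1/\ell$ by the sum of the reciprocals of these terms. For any $i,i'$, the density of $(x_{ij},\tilde x_{i'j})$ at $(u,v)$ is then at most

$$\mathbf E[1/\ell\mid x_{ij}=u]\le C_m(1+|\log u|+|\log(1-u)|).$$

This bound is square integrable, so $I-G$ is Hilbert–Schmidt.

If $\langle f,Gf\rangle=0$, then $Hf(\mathbf x_j)=Hf(\tilde{\mathbf x}_j)$ almost surely. For almost every $t$, the function $f(\cdot+t)-f$ is then almost everywhere constant on its domain. The distributional derivative of $f$ is thus translation invariant, so $f$ is affine and hence zero. An injective positive operator that is a compact perturbation of the identity is bounded below. Both bounds depend only on $m$, which also proves the claim for slowly growing $m$. ∎

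### C. Proof of Theorem 2

Put $A=n^\gamma$ and $\lambda=\log(np)$. Write $a\lesssim b$ if $a\le n^{o(1)}b$, uniformly in $j$, $w$, and the model. Thus $m$, $\lambda$, $|\mathcal W|$, $\|G_j\|_{\rm op}$, and $\|G_j^{-1}-I\|_F$ are all $\lesssim1$. The sub-Gaussian norm $\psi_2$ and sub-exponential norm $\psi_1$ of a vector or matrix refer to its Euclidean length. Conditional expectation contracts both.

**Lemma 2 (Pilot error).** *Let $\mathbf e=HF(\mathbf X)-\hat{\mathbf f}$ on a fresh block, where $F$ is the regression function. With probability tending to one, conditionally on the pilot blocks,*

$$\mathbf E\|\mathbf e\|^2\lesssim A^2n^{-1/2},\qquad\|\mathbf e\|_{\psi_2}\lesssim A.$$

*Proof.* We use the persistence argument of Greenshtein and Ritov (2004). Since $\alpha>1/2$, (3) gives $\|\theta_j\|_1\le C$. The true coefficients therefore have $\ell_1$ norm at most $A/2+3Cs\le A$ for large $n$. With the constraint in (5), this gives the $\psi_2$ bound. The truncation of the true coefficients to $k\le n$ is feasible and has mean squared error $\lesssim s^2n^{-2\alpha}\le A^2/n$.

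Adjoin $H\mathbf y/A$ to the $p(2n+1)$ features in (5). All of these have $\psi_2$ norm $\lesssim1$. By Bernstein's inequality and a union bound, their empirical and population Gram matrices differ entrywise by $\lesssim n^{-1/2}$, with probability tending to one. The loss is a quadratic form in a vector of $\ell_1$ norm at most $2A$, so its empirical and population values differ uniformly by $\lesssim A^2n^{-1/2}$. Comparing the minimizer with the truncated truth proves the claim. ∎

**Lemma 3 (Sharp tail bound).** *Let $\xi_1,\dots,\xi_M$ be i.i.d. centered vectors, with $M\le n$, covariance $\Gamma$, and $v=\|\Gamma\|_F>0$. Suppose that $\|\Gamma\|_{\rm op}\le n^{-c}v$ and $\|\xi_1\|_{\psi_1}^2\le n^{-c}Mv$ for a fixed $c\in(0,1)$. Then, uniformly in $1\le x\le3\lambda$,*

$$\mathbf P\Big(\sum_{b<b'}\langle\xi_b,\xi_{b'}\rangle\ge Mv\sqrt x\Big)\le2e^{-(1-o(1))x}.$$

*Proof.* We use two published inequalities.

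- (Bousquet 2002.) Let $S$ be a sum of i.i.d. centered vectors of length at most $h$. With probability at least $1-e^{-u}$,
$$\|S\|\le\mathbf E\|S\|+\sqrt{2u(\|\mathrm{Cov}\,S\|_{\rm op}+2h\mathbf E\|S\|)}+hu/3.$$
- (Freedman 1975.) For supermartingale differences bounded above by $h$, the probability that their sum is at least $t$ and their total conditional variance is at most $V$ is at most $\exp\{-t^2/(2V+2ht)\}$.

Normalize $v=1$. Set $\xi_b$ to zero when its length exceeds $20\lambda\|\xi_1\|_{\psi_1}$, and recenter. The truncation acts on some $b$ with probability at most $2ne^{-20\lambda}$. By Cauchy–Schwarz, the mean and covariance change by $O(e^{-9\lambda})$, so outside that event the double sum changes by $o(1)$. We may therefore assume $\|\xi_b\|^2\le\eta M$ and $\|\Gamma\|_{\rm op}\le\eta$, where $\eta=n^{-c/2}$.

Let $S_b=\sum_{i\le b}\xi_i$ and $u=5\lambda$. The double sum is the martingale $\sum_b\langle\xi_b,S_{b-1}\rangle$, with total conditional variance $\sum_b\|\Gamma^{1/2}S_{b-1}\|^2$.

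The vectors $\Gamma^{1/2}\xi_i$ have length at most $\eta\sqrt M$ and covariance norm at most $\eta^2$. Also $\mathbf E\|\Gamma^{1/2}S_b\|\le\sqrt b$. Outside probability $Me^{-u}$, Bousquet's inequality gives, for all $b$,

$$\|\Gamma^{1/2}S_b\|\le\sqrt b+\sqrt M(\sqrt{6\eta u}+\eta u/3).$$

The total conditional variance is then at most $(1+o(1))M^2/2$.

Given $\xi_b$, the increment $\langle\xi_b,S_{b-1}\rangle$ is a sum of independent centered terms bounded by $\eta M$, with total variance at most $\eta^2M^2$. By Bernstein's inequality, all increments are at most $h=2\eta Mu$ outside probability $Me^{-u}$.

Cap the increments at $h$. This produces supermartingale differences without increasing conditional second moments. Since $hM\sqrt x=o(M^2)$, Freedman's inequality gives the bound $e^{-(1-o(1))x}$. The excluded events have total probability at most $e^{-3\lambda}\le e^{-x}$. ∎

We now condition on pilot blocks for which Lemma 2 holds. The main blocks remain i.i.d.

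**Step 1: Means.** Fix $j$ and $w\in\mathcal W$, with cutoff $K$. Write $\theta=\theta_j$, and note that $\|w\|_2^2\asymp K$. Let $\xi$ be either $(\sqrt{w_k}\zeta_{jk})_{k<K}$ or its knockoff counterpart.

Since $H\mathbf x_j$ is $V_j$-measurable, the residual in (6) is

$$H\mathbf y-\mathbf E_j\hat{\mathbf f}=H\boldsymbol\varepsilon+\mathbf z,\qquad\mathbf z=(I-\mathbf E_j)Hg_j(\mathbf x_j)+\mathbf E_j\mathbf e.$$

Both $H\boldsymbol\varepsilon$ and $\mathbf E_j\mathbf e$ are orthogonal in $L^2$ to the columns of $\Xi_j$. The remaining term is $\Xi_j(\theta_{\le n},0)$ plus a remainder of $L^2$ norm $\lesssim\|\theta_{>n}\|\le Ln^{-\alpha}$. Therefore

$$\|\mathbf E(\zeta_j,\tilde\zeta_j)-(\theta_{\le n},0)\|\lesssim n^{-\alpha}. \tag{11}$$

For $j\notin\mathcal N$, both means are exactly zero.

**Step 2: Covariances.** We show that $\Gamma=\mathrm{Cov}\,\xi$ satisfies

$$\Big\|\Gamma-\frac{\sigma^2}{m-1}\mathrm{diag}(w)\Big\|_F\lesssim\sqrt K\big(n^{-\gamma/2}+n^{2\gamma-1/4}+A\|\theta\|\big). \tag{12}$$

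The contributions of $\boldsymbol\varepsilon$ and $\mathbf z$ to (6) are uncorrelated. The first has covariance $\sigma^2G_j^{-1}/(m-1)$, which gives the main term with an error $\lesssim1$.

For the second, write the relevant columns of $\Xi_jG_j^{-1}$ as $\Xi'+\Xi''$. Here $\Xi'$ consists of those columns of $\Xi_j$, and $\Xi''$ of those columns of $\Xi_j(G_j^{-1}-I)$. The Frobenius norm is monotone on positive semidefinite matrices, so it suffices to bound

$$R'=\mathbf E[\Xi'^\top\mathbf z\mathbf z^\top\Xi']\quad\text{and}\quad R''=\mathbf E[\Xi''^\top\mathbf z\mathbf z^\top\Xi''].$$

By Lemma 2 and Assumptions 1 and 3,

$$\|\mathbf z\|_{\psi_2}\lesssim A,\quad\mathbf E\|\mathbf z\|^2\lesssim A^2n^{-1/2}+\|\theta\|^2,\quad\|\Xi'\|_{\psi_2}\lesssim\sqrt K,\quad\mathbf E\|\Xi''\|_F^2\lesssim1.$$

All fixed moments of these variables are polynomially bounded in $n$. Truncating a sub-Gaussian factor at $\log n$ times its $\psi_2$ norm thus changes the expectations below by less than any power of $n$. It follows that

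$$\|R''\|_F\le\mathbf E[\|\mathbf z\|^2\|\Xi''\|_F^2]\lesssim A^2\le\sqrt Kn^{-\gamma/2},$$

where we used $K\ge n^{5\gamma}$. For any symmetric $B$ with $\|B\|_F=1$, Cauchy–Schwarz gives

$$\langle R',B\rangle^2\le\mathbf E[\|\mathbf z\|^4\|\Xi'\|_F^2]\ \mathbf E\|\Xi'B\|_F^2\lesssim KA^2\,\mathbf E\|\mathbf z\|^2,$$

because $\mathbf E\|\Xi'B\|_F^2\le(m-1)\|G_j\|_{\rm op}$. This proves (12).

**Step 3: Fluctuations.** Let $q=\mathbf E\xi$, let $\bar\xi$ be the average over main blocks, and let $T$ be the corresponding statistic (7). Then

$$\|w\|_2T=\|q\|^2+2\langle q,\bar\xi-q\rangle+U,\qquad U=\frac{\sum_{b\ne b'}\langle\xi_b-q,\xi_{b'}-q\rangle}{M(M-1)}, \tag{13}$$

and

$$\mathbf E\langle q,\bar\xi-q\rangle^2\le\frac{\|q\|^2\|\Gamma\|_F}M,\qquad\mathbf EU^2=\frac{2\|\Gamma\|_F^2}{M(M-1)}. \tag{14}$$

Suppose $\|\theta\|\le n^{-1/4}$. Since $\gamma<1/8$, (12) gives

$$v=\|\Gamma\|_F=(1+o(1))\frac{\sigma^2\|w\|_2}{m-1},\qquad\|\Gamma\|_{\rm op}\le n^{-c}v$$

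for some $c>0$. Moreover, $\|\xi-q\|_{\psi_1}^2\lesssim nA^2$, whereas $n^{1+5\gamma/2}\lesssim Mv$. So Lemma 3 applies. Put

$$t_0=\frac{2\sigma^2\sqrt\Lambda}{n-N},\qquad t=(1+\delta)t_0.$$

Since $(m-1)M\sim n-N$ and $(1+\delta/2)^2>1+\delta$, for large $n$ we obtain

$$\mathbf P\big(U/\|w\|_2\ge(1+\delta/2)t_0\big)\le2e^{-(1+\delta)\Lambda}. \tag{15}$$

For $j\notin\mathcal N$ we have $q=0$. Hence, by Assumption 2,

$$\mathbf E|\{j\notin\mathcal N:|\Delta_j|\ge t\}|\le4p|\mathcal W|e^{-(1+\delta)\Lambda}=4s|\mathcal W|e^{-\delta\Lambda}=o(s). \tag{16}$$

**Step 4: Scores of nonlinear variables.** Write $\rho_*=\rho_*(n-N)$, and set

$$K_*=\{(4\alpha+1)L^2/\rho_*^2\}^{1/(2\alpha)},\qquad w_k^*=(1-(k/K_*)^{2\alpha})_+.$$

Riemann sums give

$$\sum_kw_k^*\sim\frac{2\alpha K_*}{2\alpha+1},\qquad\frac{\|w^*\|_2^2}{\sum_kw_k^*}\to\frac{4\alpha}{4\alpha+1},\qquad\frac{\sum_ka_k^2w_k^*}{\sum_kw_k^*}\sim\frac{L^2}{\rho_*^2}. \tag{17}$$

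Substituting (10) yields

$$\frac{4\alpha}{4\alpha+1}\cdot\frac{\rho_*^2}{\|w^*\|_2}\sim\frac{\rho_*^2\|w^*\|_2}{\sum_kw_k^*}\sim t_0. \tag{18}$$

Let $j\in\mathcal N$. Since $1-w_k^*\le a_k^2K_*^{-2\alpha}$ and $\|\theta\|\ge\rho_*$,

$$\sum_kw_k^*\theta_k^2\ge\|\theta\|^2-\frac{\rho_*^2}{4\alpha+1}\ge\frac{4\alpha}{4\alpha+1}\|\theta\|^2.$$

We have $K_*=n^{2/(4\alpha+1)+o(1)}$ and $5\gamma<2/(4\alpha+1)<2/3$. The grid therefore contains a $w$ with $K/K_*\to1$ and $\alpha'\to\alpha$. For this $w$, $\|w-w^*\|_\infty\to0$ and $\|w\|_2\sim\|w^*\|_2$.

By (11), the original half has $\|q\|^2=\sum_kw_k^*\theta_k^2+o(\|\theta\|^2)$. By (12),

$$\|\Gamma\|_F\le C\sqrt K/m+n^{o(1)}\sqrt KA\|\theta\|=o(M\|\theta\|^2).$$

For the first term we used $M\rho_*^2\asymp\sqrt{K\Lambda}/m$. For the second we used $\sqrt KA\le n^{11/24}$ and $\|\theta\|\ge n^{-1/2}$. Now (13), (14), and (18) give, uniformly in $j\in\mathcal N$,

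$$\Pi_j\ge(1-o_P(1))\,t_0\|\theta\|^2/\rho_*^2. \tag{19}$$

Since $\|\theta\|\ge(1+\delta)\rho_*$, it follows that $\mathbf P(\Pi_j>t)\to1$.

**Step 5: Scores of their knockoffs.** For the knockoff half, (11) gives $\|q\|\lesssim n^{-\alpha}$ for every $w$.

Suppose first that $\|\theta\|\le n^{-1/4}$. The first two terms of (13), divided by $\|w\|_2$, have $L^2$ norm $\lesssim n^{-\alpha-1/2}$. This is polynomially smaller than $t_0$. Chebyshev's inequality, (15), and a union bound over $\mathcal W$ give $\mathbf P(\tilde\Pi_j<t)\to1$.

Suppose instead that $\|\theta\|>n^{-1/4}$. By (18), (19), and $K_*\le n^{2/3}$, we have $\Pi_j\ge cn^{-5/6}$ with probability tending to one. Since $\|\theta\|\le L$, (12)–(14) show that each $\tilde T_j(w)$ has $L^2$ norm $\lesssim A/n\le n^{-7/8}$. Thus $\tilde\Pi_j=o_P(n^{-5/6})$.

In both cases $\mathbf P(\Delta_j\ge t)\to1$, uniformly in $j\in\mathcal N$.

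**Step 6: The filter.** By Step 5, (16), and Markov's inequality, all but $o_P(s)$ members of $\mathcal N$ have $\Delta_j\ge t$, and only $o_P(s)$ indices have $\Delta_j\le-t$. Since $s\to\infty$, the ratio in (9), evaluated at the smallest $|\Delta_j|\ge t$, tends to zero in probability. With probability tending to one, every $j$ with $\Delta_j\ge t$ is therefore selected. All bounds were uniform over $\mathcal F(\rho)$, so the power tends to one uniformly.

Finally, $\rho_*(n-N)/\rho_*(n)\to1$ when $m\to\infty$, which gives the last assertion. ∎

### D. Proof of Theorem 3

Set $\mu=0$ and $\beta=0$. Define $K_*$ and $w^*$ as in Step 4, now with $\rho_*=\rho_*(n)$. Then (17) and (18) hold with $n$ in place of $n-N$.

**The prior.** Let $Q$ make the $\theta_k$ independent $N(0,v_k^2)$, where

$$v_k^2=(1-\delta)\rho_*^2\,w_k^*\Big/\sum_lw_l^*.$$

By (17) and Chebyshev's inequality,

$$\|\theta\|^2=(1-\delta+o_P(1))\rho_*^2,\qquad\sum_ka_k^2\theta_k^2=(1-\delta+o_P(1))L^2.$$

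Let $Q'$ be $Q$ conditioned on (3) and on $\|\theta\|\ge(1-\delta)\rho_*$. This event has probability tending to one, so $Q'\le2Q$ for large $n$.

Independently for each $j$, draw $\theta_j$ from $Q'$ with probability $\pi=2s/p$, and otherwise set $\theta_j=0$. The event $\mathcal E=\{s\le|\mathcal N|\le3s\}$ has probability tending to one. On it, the model belongs to $\mathcal F(\rho)$.

**One coordinate.** Reveal all $\theta_l$ with $l\ne j$. Let $P_{j0}$, $P_{j1}$, and $Q_j$ be the joint laws of these coefficients, the data, and the selector's randomness when $\theta_j=0$, $\theta_j\sim Q'$, and $\theta_j\sim Q$, respectively.

Let $B=(v_k\phi_{jk}(x_{ij})/\sigma)_{i\le n,\,k<K_*}$, and let $\kappa_i$ be the eigenvalues of $BB^\top$. Subtract the revealed components from $\mathbf y$. Under $Q_j$ and given $\mathbf X$, the result is $N(0,\sigma^2(I+BB^\top))$. Hence $\log(dQ_j/dP_{j0})$ is conditionally distributed as

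$$\tfrac12\sum_i\{\kappa_iZ_i^2-\log(1+\kappa_i)\},$$

with independent standard normal $Z_i$. Its conditional mean is at most $\frac14\sum_i\kappa_i^2$, and its conditional variance is $\frac12\sum_i\kappa_i^2$.

Assumption 1 and $K_*=o(n)$ give

$$\mathbf E\|B^\top B-n\sigma^{-2}\mathrm{diag}(v_k^2)\|_F^2\le Cn\Big(\sum_kv_k^2\Big)^2=o\Big(n^2\sum_kv_k^4\Big).$$

Together with (18), this yields $\frac14\sum_i\kappa_i^2=(1+o_P(1))(1-\delta)^2\Lambda$. By Chebyshev's inequality, the likelihood ratio exceeds $e^{(1-\delta)\Lambda}$ with $Q_j$-probability $o(1)$. Uniformly in $j$ and in events $D$, we conclude that

$$P_{j1}(D)\le2Q_j(D)\le2e^{(1-\delta)\Lambda}P_{j0}(D)+o(1). \tag{20}$$

**All coordinates.** Put $R=e^{\delta\Lambda/2}$. Let $\hat{\mathcal N}'=\hat{\mathcal N}$ if $|\hat{\mathcal N}|\le Rs$, and let $\hat{\mathcal N}'=\emptyset$ otherwise. Then $\sum_jP_{j0}(j\in\hat{\mathcal N}')\le Rs/(1-\pi)$. Since $\pi=2e^{-\Lambda}$, (20) gives

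$$\mathbf E|\hat{\mathcal N}'\cap\mathcal N|\le\frac{2\pi e^{(1-\delta)\Lambda}Rs}{1-\pi}+o(\pi p)=o(s).$$

On $\mathcal E$, any selection of more than $Rs$ variables has false discovery proportion at least $1-3/R$. Therefore, on $\mathcal E$,

$$\frac{|\hat{\mathcal N}\cap\mathcal N|}{|\mathcal N|}-\frac{|\hat{\mathcal N}\setminus\mathcal N|}{|\hat{\mathcal N}|\vee1}\le\frac{|\hat{\mathcal N}'\cap\mathcal N|}s+\frac3R.$$

The expectation of the right side given $\mathcal E$ is $o(1)$. Some model in $\mathcal F(\rho)$ thus has $\mathrm{Power}-\mathrm{FDR}\le o(1)$. ∎
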